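# Open-loop potential difference games with inequality constraints: necessary and sufficient conditions for regular uniform potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained difference game has a potential structure when one optimal control problem, with the same dynamics and constraints, returns an open-loop Nash equilibrium. Prasad and Reddy gave sufficient conditions for this, under which all players have the same marginal cost of the state. We give necessary and sufficient conditions for potentials that are *uniform* (valid for all initial conditions and strictly feasible constraint levels) and *regular* (the Lagrangian has a unique minimizer, continuous in the multipliers). The conditions apply to nonlinear games and yield a formula for the potential. For player-wise convex linear quadratic games with a solvable Riccati recursion, a strictly convex quadratic uniform potential exists exactly when an explicit semidefinite system is feasible. We solve this system for scalar-state games with separable convex quadratic costs and no direct constraints on the controls driving the state, however much the players' costs differ. With two states, a uniform potential can fail to exist. For a single terminal constraint we also obtain smooth potentials on open sets of nonlinear costs. A shared storage problem with no ordinal potential illustrates the results.

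## 1 Introduction

Storage units, reservoirs and emission budgets are often used by several independent agents, who share both a state variable and the limits placed on it. Difference games with inequality constraints model such situations; see Reddy and Zaccour (2015). Their equilibria solve a system of coupled constrained control problems and are usually not unique. It is therefore useful to know when a single optimal control problem delivers one of them.

Prasad and Reddy (2020) call a game with this property an open-loop potential difference game (OLPDG). Their main results, Theorems 3.8 and 3.13, require the stage costs to satisfy the symmetry conditions of Monderer and Shapley (1996) in the actions and to have the same gradient in the state. The second requirement is severe. It already fails for two users who value a common stock alike but discount the future differently.

Our aim is to replace these conditions by necessary and sufficient ones. For one initial state and one constraint level the question is empty, because the squared distance to any equilibrium serves as a potential. We therefore consider *uniform* potentials, which do not depend on the initial condition or on the right-hand sides of the constraints. The potentials of Prasad and Reddy have this independence. We call a potential *regular* if its Lagrangian has a unique minimizer that is continuous in the multipliers. We obtain four results.

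1. Theorem 3.7 characterizes the nonlinear games that have a regular uniform potential, and constructs the potential. The field that must be conservative is the equilibrium response of the constraint functions to their prices. The players' marginal costs need not form a conservative field.
2. Theorem 4.3 treats linear quadratic games that are convex for each player and have a solvable Riccati recursion. A strictly convex quadratic uniform potential exists if and only if a semidefinite system is feasible. Regular $C^2$ potentials with a nondegenerate minimum give no further games.
3. Theorem 4.6 solves this system in closed form for a scalar state and the affine constraints of Prasad and Reddy. Each player's quadratic cost must be convex in the state, strictly convex in her own actions and free of cross terms. No relation between different players' costs is needed. Example 4.7 shows that with two states there may be no uniform potential at all.
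4. Theorem 4.8 concerns a single terminal constraint that can be influenced in every decision period. If the system in item 2 is feasible and the players' problems are strictly convex, a regular uniform $C^2$ potential survives every $C^3$ perturbation of the costs with small second derivatives.

Regularity is a restriction. The sufficient conditions of Prasad and Reddy also apply to nonconvex potentials with a duality gap, and our characterization does not cover those.

Section 2 describes the game. Section 3 contains the general characterization, and Section 4 the linear quadratic results and their nonlinear extension. Section 5 works out a storage example and Section 6 concludes.

### 1.1 Literature review

Slade (1994) studied fictitious objective functions for static and dynamic oligopolies. Zazo et al. (2016) and Prasad and Reddy (2020) obtained potentials for constrained difference games by integrating the players' marginal costs. Bhatt, Jia and Mehr (2023) allow weighted potentials for players with separate dynamics. Exact dynamic potential games were characterized by Guo and Zhang (2023) and, in the linear quadratic case, by Hosseinirad et al. (2023). Proposition 5 of the latter paper shows that, in a scalar two-player game, an exact open-loop potential forces equal state weights from the second period on. These works ask the potential to track the gains from unilateral deviations. We ask only that its constrained minimizers be equilibria.

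Varga, Huang and Hohmann (2024) use linear matrix inequalities to identify ordinal potentials of linear quadratic differential games. Their test is sufficient, and their games have no inequality constraints. Bemporad and Tatarenko (2026) solve monotone linear quadratic games with shared constraints by quadratic programming. Our program must keep the game's own variables and constraints and have a cost independent of the constraint levels. Example 4.7 shows that monotonicity does not suffice for this.

Several of our tools come from elsewhere. Recovering an objective from price responses is the integrability problem of demand theory (Hurwicz and Uzawa, 1971). The supremum construction and the integral inequality in Theorem 3.7 are adapted from mechanism design (Rochet, 1987; Pavan, Segal and Toikka, 2014). The passage from priced to constrained problems is the argument of Everett (1963). Weighted multipliers go back to Rosen (1965); for player- and constraint-dependent versions see Nabetani, Tseng and Fukushima (2011) and Pustilnik and Borrelli (2025). Costs that penalize the deviation from a given feedback law are used in controller matching (Zanon and Bemporad, 2022).

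### 1.2 Notation

A prime denotes transposition and $\oplus$ a block diagonal sum. We write $S\succ0$ if $S$ is symmetric positive definite, and $\mathbf e_\ell$ for the $\ell$th unit vector. Vector inequalities are componentwise, and $0\le a\perp b\ge0$ abbreviates $a\ge0$, $b\ge0$, $a'b=0$. Line integrals are taken along segments:
$$\int_{\hat\nu}^{\nu}Y(\rho)\cdot d\rho:=\int_0^1(\nu-\hat\nu)'\,Y(\hat\nu+s(\nu-\hat\nu))\,ds .$$
A continuous field $Y$ on a convex set is *conservative* if there is a function $U$ such that this integral always equals $U(\nu)-U(\hat\nu)$.

## 2 Dynamic game model

The players are $\mathcal N=\{1,\dots,N\}$ and the periods are $\mathcal K=\{0,\dots,K\}$. In period $k$, player $i$ chooses $w^i_k$ from a nonempty subset $W^i_k$ of a Euclidean space. The joint action is $w_k\in W_k=\prod_iW^i_k\subset\mathbb R^{m_k}$, where $m_k=0$ means that no decision is taken. The state $x_k\in X_k\subset\mathbb R^n$ and the actions satisfy
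$$x_{k+1}=f_k(x_k,w_k),\qquad h_k(x_k,w_k)+r_k\ge0,\qquad k\in\mathcal K. \tag{1}$$
Here $f_k$ maps $X_k\times W_k$ into $X_{k+1}$, and $X_{K+1}=\{0\}$. The vectors $r_k$ are the *constraint levels*. Player $i$ has stage costs $g^i_k(x_k,w_k)$.

**Assumption 2.1.** The maps $f_k$ and $h_k$ are continuous, and the costs $g^i_k$ are real valued.

This assumption is in force throughout. The model of Prasad and Reddy is the case $w^i_k=(u^i_k,v^i_k)$ in which $f_k$ does not depend on $v_k$ and $h_k$ does not depend on $u_k$. Their sign constraints on $v_k$ can be placed either in $W_k$ or among the rows of $h_k$.

Suppose play starts in period $k$ at the state $x$, and let $\tilde w=(w_k,\dots,w_K)$. Player $i$ chooses her part $\tilde w^i$ to minimize
$$J^i_k(x,\tilde w)=\sum_{t=k}^Kg^i_t(x_t,w_t).$$
Let $y_k(x,\tilde w)$ stack the vectors $h_t(x_t,w_t)$ for $t\ge k$, and let $r$ stack their levels. The sequence $\tilde w$ is *feasible* if $y_k(x,\tilde w)+r\ge0$. The level $r$ is *feasible* if such a sequence exists, and *strictly feasible* if some sequence satisfies all these inequalities strictly. We denote this game by NZDG$(k,x,r)$ and the whole family by NZDG.

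**Definition 2.2.** A feasible $\tilde w^*$ is an *open-loop Nash equilibrium* of NZDG$(k,x,r)$ if $J^i_k(x,\tilde w^*)\le J^i_k(x,\tilde w)$ for every $i$ and every feasible $\tilde w$ that differs from $\tilde w^*$ only in the actions of player $i$.

## 3 Open-loop dynamic potential games

Given functions $P_k:X_k\times W_k\to\mathbb R$, consider
$$\mathrm{OCP}(k,x,r):\qquad\min_{\tilde w}\ J_k(x,\tilde w):=\sum_{t=k}^KP_t(x_t,w_t)\quad\text{subject to (1) for }t\ge k,\quad x_k=x .$$
Let $\Pi_k$ be the orthant of nonnegative multipliers, or *prices*, $\nu=(\nu_k,\dots,\nu_K)$. A function attached to a later period $t$ reads only the components $\nu_t,\dots,\nu_K$. The Lagrangian is
$$\mathcal L_k(x,\tilde w,\nu)=J_k(x,\tilde w)-\nu'y_k(x,\tilde w).$$

**Definition 3.1.** The family $\{P_k\}$ is a *uniform potential* if, for all $(k,x)$ and all strictly feasible $r$, OCP$(k,x,r)$ has an optimal solution and each of its optimal solutions is an open-loop Nash equilibrium of NZDG$(k,x,r)$.

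The family is *regular* if, for all $(k,x)$ and $\nu\in\Pi_k$, the function $\mathcal L_k(x,\cdot,\nu)$ has exactly one minimizer on $W_k\times\dots\times W_K$, and this minimizer is continuous in $\nu$.

**Remark 3.2.** Under the conditions of Prasad and Reddy, a unilateral deviation changes $J_k$ and $J^i_k$ by the same amount (their Lemma 3.6). This identity holds whatever $x$ and $r$ are, so their potentials are uniform as soon as the control problems have solutions. They are regular in the strictly convex linear quadratic case for which that paper computes equilibria.

**Lemma 3.3.** *Let $\{P_k\}$ be regular and fix $(k,x)$. Let $\tilde w(\nu)$ be the minimizer of the Lagrangian, $V(\nu)$ the minimum value, and $Y(\nu)=y_k(x,\tilde w(\nu))$.*

*(a) $V(\nu)-V(\hat\nu)=-\int_{\hat\nu}^\nu Y(\rho)\cdot d\rho$ for all $\nu,\hat\nu\in\Pi_k$.*

*(b) If $0\le\nu\perp Y(\nu)+r\ge0$, then $\tilde w(\nu)$ is the unique optimal solution of OCP$(k,x,r)$.*

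*(c) Such a $\nu$ exists for every strictly feasible $r$.*

*Proof.* (a) Comparing the two minimizers at both prices gives
$$-(\nu-\hat\nu)'Y(\nu)\le V(\nu)-V(\hat\nu)\le-(\nu-\hat\nu)'Y(\hat\nu).$$
Since $Y$ is continuous, $V$ is differentiable relative to $\Pi_k$ with gradient $-Y$. Now integrate along the segment.

(b) The sequence $\tilde w(\nu)$ is feasible. Every other feasible $\tilde w$ satisfies
$$J_k(x,\tilde w)\ge\mathcal L_k(x,\tilde w,\nu)-\nu'r>\mathcal L_k(x,\tilde w(\nu),\nu)-\nu'r=J_k(x,\tilde w(\nu)).$$

(c) Choose $\bar w$ with $y_k(x,\bar w)+r>0$. Then
$$V(\nu)-\nu'r\le J_k(x,\bar w)-\nu'(y_k(x,\bar w)+r),$$
and the right side tends to $-\infty$ as $|\nu|\to\infty$ in $\Pi_k$. Hence the left side attains its maximum on $\Pi_k$. Its gradient is $-(Y(\nu)+r)$, so the first-order conditions at a maximizer are the required complementarity conditions. ∎

### 3.1 Structure of regular uniform potentials

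We first describe families of equilibria indexed by prices, without reference to any potential.

**Definition 3.4.** A *price rule* is a family of maps $\gamma_k:X_k\times\Pi_k\to W_k$ such that the sequence $\tilde w_k(x,\nu)$ generated from $x_k=x$ by $w_t=\gamma_t(x_t,\nu)$ is continuous in $\nu$. Its *response* is
$$Y_k(x,\nu)=y_k(x,\tilde w_k(x,\nu)).$$
It is an *equilibrium price rule* if $\tilde w_k(x,\nu)$ is an open-loop Nash equilibrium of NZDG$(k,x,r)$ whenever $r$ is strictly feasible and $0\le\nu\perp Y_k(x,\nu)+r\ge0$.

Such rules arise when the constraints are replaced by charges. Index the scalar constraints by $\ell$ and fix weights $\theta^i_\ell\ge0$. In the *priced game* the inequalities in (1) are dropped, and player $i$ minimizes $J^i_k-\mu^{i\prime}y_k$, where $\mu^i_\ell=\theta^i_\ell\nu_\ell$.

**Lemma 3.5.** *Suppose that for every $(k,x,\nu)$ the priced game has a unique open-loop Nash equilibrium, and that it is continuous in $\nu$. Then these equilibria are generated by an equilibrium price rule.*

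*Proof.* Let $\gamma_k(x,\nu)$ be the first action of the equilibrium $\tilde w^*$. The tail of $\tilde w^*$ is an equilibrium of the priced game starting at $(k+1,x_{k+1})$, because a profitable deviation there would also be profitable from period $k$. By uniqueness and induction, $\gamma$ generates $\tilde w^*$.

Suppose $0\le\nu\perp y_k(x,\tilde w^*)+r\ge0$. For a feasible deviation $\tilde w$ of player $i$,
$$\begin{aligned}J^i_k(x,\tilde w)&\ge J^i_k(x,\tilde w)-\mu^{i\prime}(y_k(x,\tilde w)+r)\\&\ge J^i_k(x,\tilde w^*)-\mu^{i\prime}(y_k(x,\tilde w^*)+r)=J^i_k(x,\tilde w^*).\end{aligned}\tag{2}$$
So $\tilde w^*$ is an equilibrium of NZDG$(k,x,r)$. ∎

For any price rule, define
$$Z_k(x,w,\nu)=\begin{bmatrix}h_k(x,w)\\ Y_{k+1}(f_k(x,w),\nu)\end{bmatrix},\qquad\Phi_k(x,w,\nu)=\int_0^\nu\big[Z_k(x,w,\rho)-Y_k(x,\rho)\big]\cdot d\rho, \tag{3}$$
where $Y_{K+1}$ is the empty vector. Thus $Z_k$ lists the constraint values obtained by playing $w$ now and following the rule afterwards. In particular, $Y_k(x,\nu)=Z_k(x,\gamma_k(x,\nu),\nu)$.

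**Lemma 3.6.** *Let $\gamma$ be an equilibrium price rule. Suppose that for all $k,x,w,\nu$,*
$$P_k(x,w)\ge\Phi_k(x,w,\nu),\quad\text{with equality if and only if }w=\gamma_k(x,\nu). \tag{4}$$
*Then $\{P_k\}$ is a regular uniform potential, and $\gamma$ generates the minimizers of its Lagrangian.*

*Proof.* Put $U_k(x,\nu)=\int_0^\nu Y_k(x,\rho)\cdot d\rho$ and $U_{K+1}=0$. By (3),
$$\Phi_k(x,w,\nu)=\nu_k'h_k(x,w)+U_{k+1}(f_k(x,w),\nu)-U_k(x,\nu).$$
Summing along a trajectory gives
$$\mathcal L_k(x,\tilde w,\nu)=-U_k(x,\nu)+\sum_{t=k}^K\big[P_t(x_t,w_t)-\Phi_t(x_t,w_t,\nu)\big].$$
By (4), the only minimizer is $\tilde w_k(x,\nu)$, so $\{P_k\}$ is regular. If $r$ is strictly feasible, Lemma 3.3 shows that the unique solution of OCP$(k,x,r)$ is $\tilde w_k(x,\nu)$ for a price with $0\le\nu\perp Y_k(x,\nu)+r\ge0$. This is an equilibrium by Definition 3.4. ∎

### 3.2 Existence and construction of potential cost functions

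**Theorem 3.7.** *NZDG has a regular uniform potential if and only if it has an equilibrium price rule $\gamma$ that satisfies the following conditions at every $(k,x)$.*

*(C1) The response $Y_k(x,\cdot)$ is conservative on $\Pi_k$.*

*(C2) For all $\nu,\hat\nu\in\Pi_k$,*
$$\int_{\hat\nu}^{\nu}\big[Y_k(x,\rho)-Z_k(x,\gamma_k(x,\hat\nu),\rho)\big]\cdot d\rho\ \ge0,$$
*with strict inequality if $\gamma_k(x,\nu)\ne\gamma_k(x,\hat\nu)$.*

*(C3) For every $w\in W_k$, the function $\Phi_k(x,w,\cdot)$ is bounded above.*

*These rules are exactly the ones that generate the Lagrangian minimizers of regular uniform potentials. Given such a rule, one potential is*
$$P_k(x,w)=\sup_{\nu\in\Pi_k}\Phi_k(x,w,\nu)+\chi_k(x,w), \tag{5}$$
*where $\chi_k$ is any nonnegative function that vanishes exactly when $w\in\gamma_k(x,\Pi_k)$.*

*Proof. Necessity.* Let $\{P_k\}$ be a regular uniform potential. Let $V_k(x,\nu)$ be the minimum of the Lagrangian, with $V_{K+1}=0$, and let $\gamma_k(x,\nu)$ be the first action of the minimizer. The tail of a minimizer minimizes the Lagrangian of the remaining periods. By uniqueness, $\gamma$ generates all the minimizers, so it is a price rule. By Lemma 3.3(b) and uniformity, it is an equilibrium price rule. Lemma 3.3(a) gives (C1).

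Fix $(k,x)$ and put
$$T(w,\nu)=P_k(x,w)-\nu_k'h_k(x,w)+V_{k+1}(f_k(x,w),\nu)-V_k(x,\nu).$$
This is the increase in the minimum of the Lagrangian when the first action is forced to be $w$. Hence $T(w,\nu)\ge0$, with equality exactly when $w=\gamma_k(x,\nu)$. Applying Lemma 3.3(a) in periods $k$ and $k+1$, we obtain
$$T(w,\nu)-T(w,\hat\nu)=\int_{\hat\nu}^\nu\big[Y_k(x,\rho)-Z_k(x,w,\rho)\big]\cdot d\rho. \tag{6}$$
Taking $w=\gamma_k(x,\hat\nu)$ in (6) gives (C2). Taking $\hat\nu=0$ gives
$$\Phi_k(x,w,\nu)=T(w,0)-T(w,\nu)\le T(w,0),$$
which is (C3).

*Sufficiency.* Let $\gamma$ be an equilibrium price rule satisfying (C1)–(C3). The function (5) is real valued by (C3). We verify (4).

Clearly $P_k\ge\Phi_k$. If $w\notin\gamma_k(x,\Pi_k)$, the inequality is strict because $\chi_k(x,w)>0$. Now let $w=\gamma_k(x,\hat\nu)$. By (C1) in periods $k$ and $k+1$, both $Y_k(x,\cdot)$ and $Z_k(x,w,\cdot)$ are conservative. Therefore
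$$\Phi_k(x,w,\hat\nu)-\Phi_k(x,w,\nu)=\int_{\hat\nu}^\nu\big[Y_k(x,\rho)-Z_k(x,w,\rho)\big]\cdot d\rho .$$
By (C2), the supremum in (5) is attained at $\hat\nu$. This holds for every $\hat\nu$ with $\gamma_k(x,\hat\nu)=w$, which gives the equality in (4). If $\gamma_k(x,\nu)\ne w$, the strict part of (C2) gives $P_k(x,w)>\Phi_k(x,w,\nu)$. Lemma 3.6 completes the proof. ∎

**Remark 3.8.** To compare (C1) with the classical condition, take the rule of Lemma 3.5 with $C^2$ data and interior equilibria. Let $\mathbf G$ be the Jacobian in $\tilde w$ of the stacked first-order conditions of the priced game, assumed invertible. Let $\mathbf C$ be the Jacobian of $y_k$, and let $E^i$ be the diagonal projection onto the coordinates of player $i$. Implicit differentiation gives
$$\frac{\partial Y_k}{\partial\nu}=\mathbf C\,\mathbf G^{-1}\sum_iE^i\,\mathbf C'\operatorname{diag}(\theta^i).$$
Condition (C1) asks that this matrix be symmetric. Its size is the number of constraints, and the weights can be chosen freely. An exact potential requires $\mathbf G$ itself to be symmetric when all weights equal one. With a single constraint, (C1) holds automatically.

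**Remark 3.9.** Theorem 3.7 assumes no convexity or smoothness. In this generality we do not claim that (5) is continuous, and applying the theorem involves a choice of price rule. In the classes of the next section the choice is finite dimensional and the potentials are smooth.

## 4 Open-loop linear quadratic potential difference games

Let NZDG1 be the game with $X_k=\mathbb R^n$, $W_k=\mathbb R^{m_k}$ and
$$f_k=A_kx+B_kw,\qquad h_k=M_kx+N_kw,$$
$$g^i_k=\tfrac12x'Q^i_kx+x'L^i_kw+\tfrac12w'R^i_kw+p^{i\prime}_kx+d^{i\prime}_kw .$$
Here $Q^i_k$ and $R^i_k$ are symmetric, $A_K=0$ and $B_K=0$. Sign constraints are included among the rows of $h_k$.

Let $E^i_k$ be the diagonal projection onto the coordinates of $w^i_k$. We use the usual open-loop Riccati recursion (Başar and Olsder, 1999), starting from $H^i_{K+1}=0$:
$$\begin{aligned}\Gamma_k&=\sum_iE^i_k\big(R^i_k+B_k'H^i_{k+1}B_k\big),&F_k&=-\Gamma_k^{-1}\sum_iE^i_k\big(L_k^{i\prime}+B_k'H^i_{k+1}A_k\big),\\ \bar A_k&=A_k+B_kF_k,&H^i_k&=Q^i_k+L^i_kF_k+A_k'H^i_{k+1}\bar A_k .\end{aligned}\tag{7}$$

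**Assumption 4.1.** Each $J^i_0(x,\tilde w)$ is convex in $\tilde w^i$, and the matrices $\Gamma_K,\dots,\Gamma_0$ are invertible.

Convexity passes to $J^i_k$, whose Hessian in $\tilde w^i$ is a principal submatrix of that of $J^i_0$. The same is true of strict convexity.

Given multipliers $\mu=(\mu^i_k)$, put $\eta^i_{K+1}=0$ and
$$\begin{aligned}\kappa_k(\mu)&=-\Gamma_k^{-1}\sum_iE^i_k\big(d^i_k-N_k'\mu^i_k+B_k'\eta^i_{k+1}\big),\\ \eta^i_k&=p^i_k-M_k'\mu^i_k+\big(L^i_k+A_k'H^i_{k+1}B_k\big)\kappa_k(\mu)+A_k'\eta^i_{k+1}.\end{aligned}\tag{8}$$
The map $\kappa_k$ is affine. Writing $\mu^i_\ell$ for the multiplier of player $i$ on the scalar constraint $\ell$, define vectors $b^i_{k\ell}$ by
$$\kappa_k(\mu)=\kappa_k(0)+\sum_{i,\ell}\mu^i_\ell\,b^i_{k\ell}.$$

We work in the coordinates
$$\xi_t=w_t-F_tx_t-\kappa_t(0).$$
For fixed $(k,x)$, the map $\tilde w\mapsto(\xi_k,\dots,\xi_K)$ is an affine bijection. Let constraint $\ell$ belong to period $\tau=\tau(\ell)$, with rows $M^\ell$ and $N^\ell$. In these coordinates its value is
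$$y_\ell=y^0_\ell(k,x)+\sum_{t\ge k}a_{t\ell}'\xi_t ,\qquad a_{t\ell}=\begin{cases}B_t'\bar A_{t+1}'\cdots\bar A_{\tau-1}'(M^\ell+N^\ell F_\tau)',&t<\tau,\\ (N^\ell)',&t=\tau,\\0,&t>\tau,\end{cases}\tag{9}$$
where $y^0_\ell(k,x)$ is the value at $\xi=0$. Note that $b^i_{t\ell}$ also vanishes for $t>\tau(\ell)$.

**Lemma 4.2.** *Let Assumption 4.1 hold. For every $(k,x,\mu)$, the unconstrained game with costs $J^i_k-\mu^{i\prime}y_k$ has exactly one open-loop Nash equilibrium. It is the unique solution of the players' first-order conditions, and is given by $\xi_t=\sum_{i,\ell}\mu^i_\ell b^i_{t\ell}$ for $t\ge k$.*

*Proof.* By convexity, the equilibria are the solutions of the first-order conditions. Define co-states by $\lambda^i_{K+1}=0$ and
$$\lambda^i_t=Q^i_tx_t+L^i_tw_t+p^i_t-M_t'\mu^i_t+A_t'\lambda^i_{t+1}.$$
The conditions of period $t$ are
$$\sum_iE^i_t\big(L_t^{i\prime}x_t+R^i_tw_t+d^i_t-N_t'\mu^i_t+B_t'\lambda^i_{t+1}\big)=0 .$$
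Suppose $\lambda^i_{t+1}=H^i_{t+1}x_{t+1}+\eta^i_{t+1}$ for all $i$, as is true for $t=K$. Then these conditions read $\Gamma_t(w_t-F_tx_t-\kappa_t(\mu))=0$. When they hold, (7) and (8) give $\lambda^i_t=H^i_tx_t+\eta^i_t$. By backward induction, all the conditions hold if and only if $w_t=F_tx_t+\kappa_t(\mu)$ for every $t\ge k$. ∎

**Theorem 4.3.** *Under Assumption 4.1, the following statements are equivalent.*

*(a) NZDG1 has a regular uniform potential of class $C^2$ such that, for some $x_0$, the Hessian of $J_0(x_0,\cdot)$ at its unconstrained minimizer is nonsingular.*

*(b) NZDG1 has a uniform potential with quadratic $P_k$ and strictly convex $J_0(x,\cdot)$.*

*(c) There are matrices $\Sigma_k\succ0$ and numbers $\theta^i_\ell\ge0$ such that*
$$\Sigma_k\,a_{k\ell}=\sum_{i\in\mathcal N}\theta^i_\ell\,b^i_{k\ell}\qquad\text{for every }\ell\text{ and every }k\le\tau(\ell). \tag{10}$$

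*If (c) holds, one may take*
$$P_k(x,w)=\tfrac12\big(w-F_kx-\kappa_k(0)\big)'\,\Sigma_k^{-1}\,\big(w-F_kx-\kappa_k(0)\big). \tag{11}$$
*The resulting control problem has a unique solution for every feasible level, and this solution is an open-loop Nash equilibrium.*

*Proof.* (c)⇒(b). With (11), we have $J_k=\frac12\sum_{t\ge k}\xi_t'\Sigma_t^{-1}\xi_t$. So OCP$(k,x,r)$ is a strictly convex quadratic program with affine constraints. If $r$ is feasible, it has a unique solution and a multiplier $\nu$ with $0\le\nu\perp y_k+r\ge0$. By (9) and (10), stationarity gives
$$\xi_t=\Sigma_t\sum_\ell\nu_\ell a_{t\ell}=\sum_{i,\ell}\theta^i_\ell\nu_\ell\,b^i_{t\ell}. \tag{12}$$
By Lemma 4.2, the solution is the equilibrium of the priced game with $\mu^i_\ell=\theta^i_\ell\nu_\ell$. By (2), it is an equilibrium of the constrained game. This also proves the last assertion of the theorem.

(b)⇒(a). The Hessian of $J_k(x,\cdot)$ is a principal submatrix of that of $J_0(x,\cdot)$, and hence positive definite. So every Lagrangian has a unique minimizer, which is affine in $\nu$.

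(a)⇒(c). We first identify the unconstrained minimizers. Fix $(k,x)$, and choose $r$ so large that the minimizer of $J_k(x,\cdot)$ satisfies all constraints strictly. It solves OCP$(k,x,r)$ and is therefore an equilibrium. No constraint is active, so the first-order conditions hold with $\mu=0$. By Lemma 4.2, the minimizer is $\xi_k=\dots=\xi_K=0$.

Next take $x_0$ as in (a), and write $J_0(x_0,\cdot)$ as a $C^2$ function $\Psi(\xi_0,\dots,\xi_K)$. Its minimizer is $0$, and $\nabla^2\Psi(0)\succ0$. For fixed $\xi_0,\dots,\xi_{k-1}$, the function $\Psi$ differs from $J_k(x_k,\cdot)$ by a constant. The previous paragraph therefore gives
$$\frac{\partial\Psi}{\partial\xi_k}(\xi_0,\dots,\xi_{k-1},0,\dots,0)=0\qquad\text{for all }\xi_0,\dots,\xi_{k-1}.$$
Differentiating in $\xi_t$ for $t<k$ shows that $\nabla^2\Psi(0)$ is block diagonal. Write its inverse as $\Sigma=\Sigma_0\oplus\dots\oplus\Sigma_K$, with $\Sigma_k\succ0$.

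Finally, fix $\ell$, and let $a_\ell$ and $b^i_\ell$ stack the vectors $a_{k\ell}$ and $b^i_{k\ell}$ over $k$. If $a_\ell=0$, take all $\theta^i_\ell=0$. Otherwise, for $s>0$, let $\xi(s)$ minimize the Lagrangian at the price $s\mathbf e_\ell$. Then $\nabla\Psi(\xi(s))=sa_\ell$, and $\xi(s)\to0$ as $s\downarrow0$ by regularity. The inverse function theorem gives
$$\xi(s)=s\,\Sigma a_\ell+o(s). \tag{13}$$

Choose $r$ so that constraint $\ell$ is the only one active at $\xi(s)$. This level is strictly feasible, as a small step in the direction $a_\ell$ shows. By Lemma 3.3(b), $\xi(s)$ solves OCP$(0,x_0,r)$, so it is an equilibrium. The constraints are affine, so each player's problem has Karush–Kuhn–Tucker multipliers. All of them vanish except possibly $\mu^i_\ell\ge0$. Lemma 4.2 now gives $\xi(s)=\sum_i\mu^i_\ell b^i_\ell$.

Thus $\xi(s)/s$ lies in the cone generated by $b^1_\ell,\dots,b^N_\ell$. A finitely generated cone is closed, so by (13) it contains $\Sigma a_\ell$. This is (10). ∎

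**Remark 4.4.** The games covered jointly by Theorems 4.2 and 4.8 of Prasad and Reddy have a strictly convex quadratic exact potential. Their first-order conditions then have a unique solution from every $(k,x)$. By the induction in Lemma 4.2, this forces every $\Gamma_k$ to be invertible. These games therefore satisfy Assumption 4.1 and statement (b).

### 4.1 Computation of the equilibrium

The coefficients in (10) are computed from the data by (7)–(9). The system is linear and homogeneous in $(\Sigma,\theta)$, so we may require $\Sigma_k-I$ to be positive semidefinite. With $l$ scalar constraints, it is a semidefinite feasibility problem in $Nl+\sum_km_k(m_k+1)/2$ unknowns. It is solved once, for all initial conditions and levels.

**Corollary 4.5.** *Let Assumption 4.1 and Theorem 4.3(c) hold, and let $r$ be feasible at $(k,x)$. Let $\mathbf a_t$ have the columns $a_{t\ell}$ with $\tau(\ell)\ge k$, and put $\mathbf M=\sum_{t\ge k}\mathbf a_t'\Sigma_t\mathbf a_t$. Then $\mathbf M$ is symmetric positive semidefinite, and*
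$$0\le\nu\perp\mathbf M\nu+y^0(k,x)+r\ge0$$
*has a solution. Every solution yields the same open-loop Nash equilibrium through $\xi_t=\Sigma_t\mathbf a_t\nu$.*

*Proof.* By (9) and (12), these are the optimality conditions of the strictly convex quadratic program in the proof of Theorem 4.3. ∎

### 4.2 Games with a scalar state

Let $n=1$ and $w^i_k=(u^i_k,v^i_k)$. Consider
$$\begin{aligned}&f_k=A_kx+\sum_iB^i_ku^i,\qquad h_k=M_kx+\sum_iN^i_kv^i,\\&g^i_k=\tfrac12Q^i_kx^2+\tfrac12u^{i\prime}C^i_ku^i+\tfrac12v^{i\prime}D^i_kv^i+p^i_kx+d_k^{i\prime}w,\end{aligned}\tag{14}$$
where $Q^i_k\ge0$, $C^i_k\succ0$ and $D^i_k\succ0$. The numbers of players, periods and constraints are arbitrary. The variables $v^i_k$ may be absent, which gives pure state constraints. Put
$$\sigma^i_k=B^i_k(C^i_k)^{-1}B_k^{i\prime}\ge0,\qquad\Delta_k=1+\sum_j\sigma^j_kH^j_{k+1}.$$

**Theorem 4.6.** *Every game of the form (14) satisfies Assumption 4.1 and has a strictly convex quadratic uniform potential. Explicitly, choose any $\omega^1_0,\dots,\omega^N_0>0$ and define*
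$$\omega^i_{k+1}=\frac1{\Delta_k}\Big(\omega^i_k+H^i_{k+1}\sum_j\sigma^j_k\omega^j_k\Big). \tag{15}$$
*Then (10) holds with*
$$\theta^i_\ell=\omega^i_{\tau(\ell)}>0,\qquad\Sigma_k=\bigoplus_i\ \omega^i_k\Big(\Delta_k^{-1}(C^i_k)^{-1}\oplus(D^i_k)^{-1}\Big)\succ0 .$$

*Proof.* Convexity is clear. Suppose $H^i_{k+1}\ge0$ for all $i$, as is true for $k=K$. Then $\Delta_k\ge1$.

If $\Gamma_kw=0$, then $v^i=0$ and $u^i=-(C^i_k)^{-1}B_k^{i\prime}H^i_{k+1}(B_kw)$. Multiplying by $B^i_k$ and summing gives $\Delta_kB_kw=0$, and hence $w=0$. So $\Gamma_k$ is invertible. In the same way, $w=F_kx$ has $v^i=0$ and $u^i=-(C^i_k)^{-1}B_k^{i\prime}H^i_{k+1}\bar A_kx$. It follows that
$$\bar A_k=A_k/\Delta_k,\qquad H^i_k=Q^i_k+A_k^2H^i_{k+1}/\Delta_k\ge0 .$$
Backward induction proves Assumption 4.1. Then (15) gives $\omega^i_k>0$ for all $i$ and $k$.

Fix $\nu\in\Pi_0$, and define scalars by $\pi_{K+1}=0$ and $\pi_k=\bar A_k\pi_{k+1}+M_k'\nu_k$. Since $N_kF_k=0$, formula (9) gives
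$$\sum_\ell\nu_\ell a_{k\ell}=B_k'\pi_{k+1}+N_k'\nu_k .$$
Hence the vector $z_k:=\Sigma_k\sum_\ell\nu_\ell a_{k\ell}$ has the blocks
$$z_k^{u,i}=\frac{\omega^i_k}{\Delta_k}(C^i_k)^{-1}B_k^{i\prime}\pi_{k+1},\qquad z_k^{v,i}=\omega^i_k(D^i_k)^{-1}N_k^{i\prime}\nu_k .$$

Put $\mu^i_k=\omega^i_k\nu_k$. Let $\delta\kappa_k$ and $\delta\eta^i_k$ be the changes in (8) relative to $\mu=0$. We show by backward induction that
$$\delta\kappa_k=z_k,\qquad\delta\eta^i_k=-\omega^i_k\pi_k .$$
The second identity holds at $K+1$. Suppose it holds at $k+1$. By (15),
$$H^i_{k+1}B_kz_k+\delta\eta^i_{k+1}=\Big(\frac{H^i_{k+1}}{\Delta_k}\sum_j\sigma^j_k\omega^j_k-\omega^i_{k+1}\Big)\pi_{k+1}=-\frac{\omega^i_k}{\Delta_k}\pi_{k+1}. \tag{16}$$
Consequently,
$$C^i_kz_k^{u,i}+B_k^{i\prime}\big(H^i_{k+1}B_kz_k+\delta\eta^i_{k+1}\big)=0,\qquad D^i_kz_k^{v,i}=N_k^{i\prime}\mu^i_k .$$
These are the equations that determine $\delta\kappa_k$ in (8), so $\delta\kappa_k=z_k$. The second line of (8), together with (16), gives
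$$\delta\eta^i_k=-\omega^i_kM_k'\nu_k-\omega^i_k\bar A_k\pi_{k+1}=-\omega^i_k\pi_k ,$$
which completes the induction. For $\nu=\mathbf e_\ell$, the identity $\delta\kappa_k=z_k$ is (10). ∎

For the games (14), the conditions of Prasad and Reddy require $Q^i_k=Q^j_k$ and $p^i_k=p^j_k$. Theorem 4.6 removes both requirements. The next example shows that the restriction to one state cannot simply be dropped.

**Example 4.7.** Let $n=N=2$ and $K=1$, with $x_1=x_0+(u^1,u^2)'$ and upper and lower bounds on both coordinates of $x_1$. The costs are
$$J^1=\tfrac12(u^1)^2+\tfrac12\big([x_1]_1+2[x_1]_2\big)^2,\qquad J^2=\tfrac12(u^2)^2+\tfrac12\big([x_1]_2-2[x_1]_1\big)^2 .$$
At $x_0=0$ the marginal costs are $2(u^1+u^2)$ and $2(u^2-u^1)$, so the game is strongly monotone. The best responses of players 1 and 2 are the projections of $-u^2$ and $u^1$ onto their respective intervals. This gives the following table.

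| Feasible box | Unique equilibrium | Another feasible point |
|---|---|---|
| $[-2,2]\times[1,2]$ | $(-1,1)$ | $(1,1)$ |
| $[-2,-1]\times[-2,2]$ | $(-1,-1)$ | $(-1,1)$ |
| $[-2,2]\times[-2,-1]$ | $(1,-1)$ | $(-1,-1)$ |
| $[1,2]\times[-2,2]$ | $(1,1)$ | $(1,-1)$ |

In each row, a uniform potential must give the equilibrium a strictly smaller total cost than the other point. The four inequalities form a cycle. Hence the game has no uniform potential, regular or not.

### 4.3 Nonlinear costs with a terminal constraint

An arbitrarily small change in one player's cost can destroy an exact potential. Uniform potentials can be stable under such changes. In this subsection there is one scalar constraint, imposed in period $K$, and we omit the index $\ell$.

**Theorem 4.8.** *Let NZDG1 have a single scalar constraint, in period $K$, and satisfy Assumption 4.1 and Theorem 4.3(c). Suppose that each $J^i_0$ is strictly convex in $\tilde w^i$, and that $a_k\ne0$ whenever $m_k>0$. Then there is $\varepsilon>0$ with the following property. For any $C^3$ functions $\varphi^i_k(x,w)$ with $\|\nabla^2\varphi^i_k\|\le\varepsilon$ everywhere, the game with stage costs $g^i_k+\varphi^i_k$ has a regular uniform potential of class $C^2$.*

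*Proof.* Take $\theta$ and $\Sigma$ from (10), and put $b_k=\sum_i\theta^ib^i_k=\Sigma_ka_k$. Then $a_k'b_k>0$ whenever $m_k>0$.

Consider the perturbed priced game with these weights, allowing any $\nu\in\mathbb R$. Its first-order conditions from $(k,x)$ have the form
$$G_k\tilde w+\psi_k(x,\tilde w)=\alpha_k(x,\nu).$$
Here $\alpha_k$ is affine, and the constant matrix $G_k$ is invertible by Lemma 4.2. The states are linear in $(x,\tilde w)$, so $\psi_k$ is $C^2$ and its Jacobian is $O(\varepsilon)$ uniformly.

For small $\varepsilon$, the contraction mapping theorem gives a unique solution. By the implicit function theorem it is $C^2$ in $(x,\nu)$, and its Jacobian is uniformly within $O(\varepsilon)$ of the unperturbed one. Each player's cost remains convex in her own actions, so this solution is the unique equilibrium of the priced game. Lemma 3.5 yields an equilibrium price rule $\gamma$. The first part of the proof of that lemma applies to negative $\nu$ as well. Hence $\gamma_k$, $Y_k$, $Z_k$ and $\Phi_k$ are defined and $C^2$ for all real $\nu$, and $Y_k(x,\nu)=Z_k(x,\gamma_k(x,\nu),\nu)$ still holds.

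By Lemma 4.2 and (9), uniformly in all arguments,
$$\partial_\nu\gamma_k=b_k+O(\varepsilon),\qquad\nabla_wZ_k=a_k+O(\varepsilon).$$
So for small $\varepsilon$ there are constants $c_1,c_2>0$ such that, whenever $m_k>0$,
$$a_k'\partial_\nu\gamma_k\ge c_1,\qquad(\nabla_wZ_k)'\partial_\nu\gamma_k\ge c_1,\qquad|\nabla_wZ_k|\le c_2. \tag{17}$$
The two factors in the middle inequality may be evaluated at different points.

If $m_k=0$, then $\Phi_k=0$ and we take $P_k=0$. Otherwise, by the first inequality in (17), the equation $a_k'\gamma_k(x,\nu^\circ)=a_k'w$ has a unique real solution $\nu^\circ=\nu^\circ(x,w)$, and this solution is $C^2$. Put $q=w-\gamma_k(x,\nu^\circ)$ and define the $C^2$ function
$$P_k(x,w)=\Phi_k(x,w,\nu^\circ)+\frac{c_2^2}{c_1}|q|^2 .$$

To verify (4), suppress $x$ and write
$$\partial_\nu\Phi_k(w,\nu)=\big[Z_k(w,\nu)-Z_k(\gamma_k(\nu^\circ),\nu)\big]-\big[Z_k(\gamma_k(\nu),\nu)-Z_k(\gamma_k(\nu^\circ),\nu)\big].$$
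By (17), the first bracket is at most $c_2|q|$ in absolute value. The second equals $\nu-\nu^\circ$ times a number that is at least $c_1$. Integrating from $\nu^\circ$ to $\nu$ gives
$$P_k(x,w)-\Phi_k(x,w,\nu)\ge\frac{c_2^2}{c_1}|q|^2-c_2|q|\,|\nu-\nu^\circ|+\frac{c_1}2|\nu-\nu^\circ|^2 .$$
The right side is a positive definite quadratic form in $(|q|,|\nu-\nu^\circ|)$, so it is positive unless $w=\gamma_k(x,\nu)$. If $w=\gamma_k(x,\nu)$, then $\nu^\circ=\nu$ and $q=0$, so $P_k=\Phi_k$. Thus (4) holds and Lemma 3.6 applies. ∎

## 5 Illustration: shared energy storage with unequal discounting

Two users charge a common battery. Let $x_k$ be the deviation of the stored energy from its nominal value, with $x_{k+1}=x_k+u^1_k+u^2_k$ for $k=0,1$. The operator sets upper and lower limits on $x_1$ and $x_2$. User $i$ minimizes
$$J^i=\tfrac12\sum_{k=0}^1\beta_i^k(u^i_k)^2+\tfrac12\sum_{k=1}^2\beta_i^kx_k^2,\qquad\beta_1=1,\quad\beta_2=\tfrac12 .$$

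This game has no classical potential. Take $x_0=0$ and limits that allow $|x_k|\le4$. For $s,t\in\{-1,1\}$, the schedules $(u^1_0,u^1_1)=s(1,0)$ and $(u^2_0,u^2_1)=t(-2,5)$ are feasible and give
$$J^1=8+st,\qquad J^2=\tfrac{43}4-\tfrac14st .$$
User 1 prefers opposite signs and user 2 prefers equal signs, so there is a cycle of four strictly profitable unilateral deviations. This rules out exact, weighted, ordinal and generalized ordinal potentials in the sense of Monderer and Shapley.

Theorem 4.6 nevertheless applies. Listing the two users' values as pairs, we find
$$H_2=(1,\tfrac14),\qquad\Delta_1=\tfrac52,\qquad H_1=(\tfrac75,\tfrac35),\qquad\Delta_0=3 .$$
Starting from $\omega_0=(1,1)$, recursion (15) gives $\omega_1=(\frac{19}{15},\frac{11}{15})$ and $\omega_2=(\frac85,\frac{17}{30})$. The potential (11) is
$$P_0=\tfrac32\big(u^1_0+\tfrac7{15}x_0\big)^2+\tfrac32\big(u^2_0+\tfrac15x_0\big)^2,\qquad P_1=\tfrac{75}{76}\big(u^1_1+\tfrac25x_1\big)^2+\tfrac{75}{88}\big(u^2_1+\tfrac15x_1\big)^2,$$
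with $P_2=0$. Minimizing $P_0+P_1$ yields an equilibrium for every initial charge and all feasible limits.

For instance, let $x_0=0$ and require $x_2\ge18$, with the other limits slack. The optimal solution is $u_0=(2,2)$ and $u_1=(6,8)$, with $x_1=4$, $x_2=18$ and price $\nu=15$. The users' multipliers are $15\,\omega_2=(24,\frac{17}2)$. Their first-order conditions in $u^i_0$ and $u^i_1$ can be checked directly:
$$2+4+18=6+18=24,\qquad2+2+\tfrac92=4+\tfrac92=\tfrac{17}2 .$$

If the terminal floor is the only constraint, then $a_0=\frac25(1,1)'$ and $a_1=(1,1)'$. By Theorem 4.8, a regular uniform potential still exists after any $C^3$ change of the users' costs with sufficiently small second derivatives.

## 6 Conclusions

We characterized the constrained difference games that admit a regular uniform potential. The conditions concern the response of the equilibria to constraint prices, and they do not require the players to agree on the cost of the state. For linear quadratic games satisfying Assumption 4.1, the existence of a strictly convex quadratic uniform potential reduces to a semidefinite system. This system is feasible for all the scalar-state games (14), including games with no ordinal potential. A characterization of uniform potentials that are not regular, and an analogue for feedback information, are left open.
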